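# The missing factors in hypercontractive inequalities

Claude

*Autonomous unpublished manuscript*

ABSTRACT. – A tensor product of positive contractions from $L^p$ to $L^q$, $1<p<q<\infty$, is again a contraction. For nonnegative functions we improve this bound by a power of their correlation with product functions. The power depends only on $p$ and $q$, and is optimal within a factor 9. When the kernels have bounded ratios, the resulting tail bound gains a second factor, analogous to the one Talagrand found missing in Hoeffding's inequalities. Dimension-free stability estimates for the inequalities of Bonami, Nelson and Gross follow.

RÉSUMÉ. – Pour un produit tensoriel de contractions positives de $L^p$ dans $L^q$, $1<p<q<\infty$, toute fonction positive presque extrémale est corrélée à une fonction produit, indépendamment de la dimension. Si les noyaux sont à rapports bornés, l'inégalité de déviation associée gagne un second facteur, analogue à celui de Talagrand.

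## 1. INTRODUCTION

Let $S$ be a sum of independent centered random variables bounded by 1, with variance $\sigma^2$. Hoeffding's inequalities [H] come from

$$P(S\ge t)\le \inf_{u\ge0}e^{-ut}Ee^{uS}. \tag{1.1}$$

Talagrand [T2] showed that for $t\le\sigma^2/C$ the right side can be multiplied by $C\sigma/t$. His proof rests on the fact that $e^{uS}$ is a product function. Used as a density (the Esscher transform), it leaves the variables independent.

For functions that are not products, hypercontractivity plays the part of (1.1). Take probability spaces $(\Omega_i,\mu_i)$ and $(\Omega_i',\nu_i)$, $i\le n$, with product measures $\mu$ and $\nu$. Fix $1<p<q<\infty$, with conjugate exponents $p',q'$. Let $T_i:L^p(\mu_i)\to L^q(\nu_i)$ be *positive contractions*, that is, linear maps of norm at most 1 that preserve nonnegativity. By Minkowski's inequality, $T=T_1\otimes\cdots\otimes T_n$ is a contraction [Bo], [Be]. Hence, if $\|f\|_p=1$,

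$$\nu(|Tf|>\lambda)\le\lambda^{-q}\|Tf\|_q^q\le\lambda^{-q}. \tag{1.2}$$

The standard example is Bonami's operator $T_\rho$ on $\{-1,1\}^n$ with the uniform measure. Each of its factors maps $\alpha+\beta x$ to $\alpha+\rho\beta x$, where

$$\rho=\sqrt{(p-1)/(q-1)} .$$

We ask what is missing from (1.2), and find one factor in each of its two inequalities.

Since $|Tf|\le T|f|$, we work with nonnegative functions. Call $f$ *normalized* if $f\ge0$ and $\|f\|_p=1$. A *product function* is a function $g(x)=\prod g_i(x_i)$ with every $g_i$ normalized. For normalized $f,g$ set

$$A(f,g)=\Big(\int (fg)^{p/2}d\mu\Big)^2,\qquad A(f)=\sup_{g\ \mathrm{product}}A(f,g).$$

Then $A(f)\le1$, and $A(f)$ measures how close the probability $f^p\mu$ is to a product measure. Throughout,

$$s=\frac1p-\frac1q,\qquad K=p'+\frac2s .$$

**THEOREM 1.1.** – *Let $1<p<q<\infty$, and let $T_1,\dots,T_n$ be arbitrary positive contractions from $L^p$ to $L^q$. Every normalized $f$ satisfies*

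$$\|Tf\|_q\le A(f)^{1/(3K)} \tag{1.3}$$

*and*

$$\|Tf\|_q^{6K}\le\sup_{g\ \mathrm{product}}A(f,g)\,\|Tg\|_q^{2/s}. \tag{1.4}$$

*Comments.* – 1) If $\|Tf\|_q=e^{-\varepsilon}$, then $A(f)\ge e^{-3K\varepsilon}$. For small $\varepsilon$ this is a stability theorem. For large $\varepsilon$ it is an inverse theorem with polynomial bounds. By (1.4), the product function can be chosen nearly extremal as well. No constant depends on $n$, on the spaces or on the operators.

2) The exponent in (1.3) is at least $\min(s,1/p')/9$, and no exponent larger than $\min(s,1/p')$ is valid. To see this, take $n=2$, the uniform measure on $\{1,\dots,N\}$, and $f=N^{1/p}1_{\{x_1=x_2\}}$, so that $A(f)=1/N$. If $T_i=N^{-s}\mathrm{Id}$, then $\|Tf\|_q=N^{-s}$. If $T_i$ is the expectation, then $\|Tf\|_q=N^{-1/p'}$. We do not know the best exponent.

3) Positivity is needed. For $N=2$ the same $f$ is extremal in the Hausdorff–Young inequality.

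4) The factorization of *exact* extremizers, through the equality case of Minkowski's inequality, is central to Lieb's work [Li]. We know of no earlier quantitative form that is uniform in $n$ and in the operators.

The second factor requires boundedness, as in [T2]. Suppose that $T_ih(y)=\int k_i(x,y)h(x)\,d\mu_i(x)$, where

$$0<k_i(x,y)\le B\,k_i(x,y')<\infty\qquad\text{for all } i,x,y,y'. \tag{1.5}$$

**THEOREM 1.2.** – *Assume (1.5). For every real $q\ge1$, every $f\ge0$ with $0<\|Tf\|_q<\infty$, and every $\lambda>1$,*

$$\nu\big(Tf>\lambda\|Tf\|_q\big)\le\frac{2B^q}{\sqrt{\log\lambda}}\,\lambda^{-q}. \tag{1.6}$$

*If the hypotheses of Theorem 1.1 also hold, then for normalized $f$ and $\lambda>1$,*

$$\nu(Tf>\lambda)\le 2B^q\,\frac{A(f)^{q/(3K)}}{\sqrt{\log\lambda}}\,\lambda^{-q}. \tag{1.7}$$

*Comments.* – 1) Take $q=1$ and $k_i(x,y)=e^{uy}$, with $\nu_i$ the laws of the summands of $S$. Then (1.6) gives Talagrand's factor $\sigma/t$, up to a numerical constant.

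2) The order in $\lambda$ is optimal. For $T_\rho$ and a suitable exponential $f$ of $n^{-1/2}\sum x_i$, the left side of (1.7) tends to the standard Gaussian tail at $\sqrt{2q\log\lambda}$.

3) On the cube, the case $q=1$ of (1.6) is Talagrand's convolution conjecture [T1]. Its Gaussian analogue is due to Eldan and Lee [E-L] and Lehec [Le]. Chen [Ch] proved the conjecture up to a power of $\log\log\lambda$, and Lu, Guo and Fang [L-G-F] removed that loss. Our proof of (1.6) builds on the short argument of Shaposhnikov [S]. What we add is the treatment of arbitrary spaces and of real exponents $q$.

**COROLLARY 1.3.** – *Let $(X_i,Y_i)_{i\le n}$ be independent pairs. Suppose that each has a density $k_i$ with respect to the product of its marginals, with $\sup k_i\le B\inf k_i$. Suppose also that each map $h\mapsto E(h(X_i)|Y_i)$ is a contraction from $L^p$ to $L^q$, $1<p<q<\infty$. If $P(X\in V)=\alpha>0$ and $P(Y\in W)=\beta>0$, then*

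$$P(X\in V,\,Y\in W)\le C(p,q,B)\,\frac{\alpha^{1/p}\,\beta^{1/q'}}{(\log (e/\alpha))^{1/(2p')}\,(\log (e/\beta))^{1/(2q)}} .$$

The numerator is the usual hypercontractive bound, used for instance in [B-M]. On the cube the order is attained by the sets $\{\sum x_i\ge t\sqrt n\}$ and $\{\sum y_i\ge (\rho q/p)t\sqrt n\}$, as $n\to\infty$ and then $t\to\infty$. For refinements on the cube that depend on the dimension, see [K-S].

The remaining corollaries use only Theorem 1.1. The first says that quadratic stability estimates tensorize, with a loss independent of $n$. Write $d(f,g)=\|f^{p/2}-g^{p/2}\|_2$.

**COROLLARY 1.4.** – *In the setting of Theorem 1.1, let $\mathcal M_i$ be nonempty sets of normalized functions on $\Omega_i$, and let $\mathcal M$ be the set of their products. Suppose that, for some $\gamma>0$,*

$$\|T_ih\|_q\le\exp(-\gamma\, d(h,\mathcal M_i)^2)$$

*for all $i$ and all normalized $h$. Then every normalized $f$ satisfies*

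$$\|Tf\|_q\le\exp\Big(-\frac{\gamma}{3K(2\gamma+s)}\,d(f,\mathcal M)^2\Big).$$

On the cube we can determine the deficit up to constants. For $m\in[-1,1]^n$ let $g_m=\prod(1+m_ix_i)^{1/p}$.

**COROLLARY 1.5.** – *For $1<p<q<\infty$ and normalized $f$ on $\{-1,1\}^n$, set*

$$\Phi(f)=\inf_m\Big(\log\frac1{A(f,g_m)}+\sum_i m_i^4\Big).$$

*Then $C^{-1}\Phi(f)\le\log(1/\|T_\rho f\|_q)\le C\,\Phi(f)$, where $C$ depends only on $p,q$.*

Finally, let $\gamma_d$ be the standard Gaussian measure on $\mathbb R^d$, and let $U_\rho$ be the Ornstein–Uhlenbeck operator of correlation $\rho$. Set

$$e_z(x)=e^{z\cdot x-|z|^2},\qquad A_G(f)=\sup_z\Big(\int f^{p/2}e_z\,d\gamma_d\Big)^2 .$$

For a symmetric Markov semigroup with Dirichlet form $\mathcal E$, write

$$\Delta(f)=2\mathcal E(f,f)-\int f^2\log\big(f^2/\|f\|_2^2\big).$$

The logarithmic Sobolev inequality states that $\Delta\ge0$. In the Gaussian case $\mathcal E(f,f)=\int|\nabla f|^2d\gamma_d$.

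**COROLLARY 1.6.** – *a) For $1<p<q<\infty$ and $f$ normalized in $L^p(\gamma_d)$, we have $\|U_\rho f\|_q\le A_G(f)^{1/(3K)}$.*

*b) Take $p=2$, and a product of symmetric Markov semigroups each satisfying $\Delta\ge0$. Every normalized $f$ of finite energy satisfies*

$$\Delta(f)\ge\tfrac16\log\big(1/A(f)\big). \tag{1.8}$$

*For $\gamma_d$, the same holds with $A_G(f)$ in place of $A(f)$.*

*c) For every real $f\in H^1(\gamma_d)$, we have $\Delta(f)\ge\frac17\inf_{c,z}\|f-ce_z\|_2^2$.*

*Comments.* – 1) The Gaussian equality cases are due to Carlen [Ca]. Part c), with a small computable constant in place of $1/7$, is a theorem of Dolbeault, Esteban, Figalli, Frank and Loss [D]. They derived it from stability of the Sobolev inequality. Unlike c), the remainder in (1.8) is unbounded on the unit sphere. Approximation by Gaussian mixtures is studied in [E-L-S], and a stability estimate for Gaussian hypercontractivity appears as a tool in [Sy].

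2) The constant $1/6$ cannot be raised above 1. Take $f^2=(e_z^2+e_{-z}^2)/2$ and let $|z|\to\infty$.

Section 2 contains two basic inequalities, one for each factor. Section 3 estimates their right sides, and Section 4 deduces the results above.

## 2. THE APPROACH

For Theorem 1.1 we first work on finite sets with counting measure. Put $a=1/p$ and $b=1/q'$, so that $a+b-1=s>0$. Let $Tf(y)=\sum_xk(x,y)f(x)$, with $k\ge0$, be a contraction from $\ell^p$ to $\ell^q$. The normalized functions are the powers $\eta^a$ of probability vectors $\eta$.

We write $H$ for entropy and $I$ for mutual information. For a probability vector $\pi$ and a nonnegative vector $m$, let $D(\pi\|m)=\sum\pi\log(\pi/m)$. By the log-sum inequality, $D$ does not increase when we pass to marginals, and

$$D(\pi\|m)\ge-\log\sum m. \tag{2.1}$$

Let $(X,Y)$ have a law $\pi$ carried by $\{k>0\}$, with marginals $\pi_X,\pi_Y$. Define

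$$\delta(\pi)=aH(X)+bH(Y)-H(X,Y)-E\log k(X,Y).$$

For probability vectors $u,v$, expanding the logarithm gives

$$\delta(\pi)+aD(\pi_X\|u)+bD(\pi_Y\|v)=D\big(\pi\,\big\|\,k(x,y)u(x)^av(y)^b\big). \tag{2.2}$$

Take $u=\pi_X$ and $v=\pi_Y$. By (2.1) and Hölder's inequality,

$$\delta(\pi)\ge-\log\|T(\pi_X^a)\|_q\ge0. \tag{2.3}$$

This is the well-known entropic form of hypercontractivity; see [A-G], [C-C].

**PROPOSITION 2.1.** – *Let $Z$ be any finitely valued random variable defined together with $(X,Y)$, and let $\pi^Z$ be the law of $(X,Y)$ given $Z$. Then*

$$s\,I(X,Y;Z)\le\delta(\pi)+a\,I(Y;Z|X)+b\,I(X;Z|Y), \tag{2.4}$$

$$\delta(\pi)\le E\delta(\pi^Z)+s\,I(X;Z). \tag{2.5}$$

Inequality (2.4) says that when $\delta(\pi)$ is small, a variable that can nearly be simulated from $X$ alone, and also from $Y$ alone, is nearly independent of both. We will apply it to a decoupled tangent sequence of $X$, in the sense of [K-W]. Near independence of this sequence will force the law of $X$ to be close to a product. Conditioning an extremizer on an auxiliary variable is a familiar device in information theory [G-N]. Decompositions into near-product measures with small mutual information appear in [A].

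*Proof.* – By definition,

$$E\delta(\pi^Z)=\delta(\pi)+I(X,Y;Z)-aI(X;Z)-bI(Y;Z).$$

The left side is nonnegative by (2.3). Substituting $I(X;Z)=I(X,Y;Z)-I(Y;Z|X)$, and the same identity with $X,Y$ exchanged, gives (2.4). For (2.5), note that

$$I(X,Y;Z)-bI(Y;Z)\ge(1-b)I(X,Y;Z)\ge(1-b)I(X;Z).\qquad\square$$

For Theorem 1.2 the spaces are arbitrary, and we assume (1.5). In place of the Esscher transform we use

$$R=(Tf)^q/\|Tf\|_q^q,\qquad dQ=R\,d\nu .$$

Changing one coordinate multiplies $R$ by at most $M=B^q$. In particular $R$ is bounded above and away from zero.

Let $R_i$ be the integral of $R$ over $y_{i+1},\dots,y_n$, with $R_0=1$. Then $r_i=R_i/R_{i-1}$ is the density of $y_i$ given $y_{<i}$ under $Q$, and $r_i\le M$. Fix $\Lambda>1$. Let $\tau$ be the first $i$ with $R_i>\Lambda$, or $n$ if there is none. Then $R_\tau\le M\Lambda$.

Set $d_i=(r_i-1)1_{\{\tau\ge i\}}$. We regard it as a function of $y_i$ that depends on $y_{<i}$. Its positive and negative parts have the same $\nu_i$-integral $c_i$. Define

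$$J_i(y,dz)=c_i^{-1}\,d_i^-(y_i)\,d_i^+(z)\,\nu_i(dz),$$

with $J_i=0$ if $c_i=0$. This measure depends only on $y_{\le i}$ and has mass $d_i^-(y_i)$. Write $y^{i,z}$ for $y$ with its $i$-th coordinate replaced by $z$, and set

$$\xi_i(y)=d_i^+(y_i)-\int\frac{R(y^{i,z})}{R(y)}\,J_i(y,dz).$$

The next proposition adapts the edge-crossing argument of [S].

**PROPOSITION 2.2.** – *We have*

$$\Lambda\log\Lambda\ \nu(R>\Lambda)\le\tfrac12\Big(E_Q\Big(\sum_i\xi_i\Big)^2\Big)^{1/2}.$$

*Proof.* – For bounded $\varphi$, integration over $y_i$ gives

$$\iint\varphi(y^{i,z})J_i(y,dz)\,d\nu(y)=\int\varphi\,d_i^+\,d\nu .$$

Applying this to $\varphi$ and to $\varphi R$, we get

$$\int\varphi\,d_i\,d\nu=\iint\big(\varphi(y^{i,z})-\varphi(y)\big)J_i(y,dz)\,d\nu(y),$$

$$E_Q(\varphi\,\xi_i)=\iint\big(\varphi(y^{i,z})-\varphi(y)\big)R(y^{i,z})\,J_i(y,dz)\,d\nu(y). \tag{2.6}$$

In particular $E_Q\xi_i=0$.

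Let $\chi=1_{\{R>\Lambda\}}$. For any two points $y,y'$ we have $(\chi(y')-\chi(y))(R(y')-\Lambda)\ge0$. Hence $\Lambda\int\chi\, d_i\,d\nu\le E_Q(\chi\xi_i)$. Where $\chi=1$ we also have $\sum d_i\ge\log R_\tau>\log\Lambda$. Therefore

$$\Lambda\log\Lambda\ \nu(R>\Lambda)\le E_Q\Big(\chi\sum\xi_i\Big)=E_Q\Big(\big(\chi-\tfrac12\big)\sum\xi_i\Big).$$

The Cauchy–Schwarz inequality finishes the proof. $\square$

## 3. ESTIMATES

We return to the finite setting until the end of the proof of Theorem 3.3.

**LEMMA 3.1.** – *a) If $\|T\eta^a\|_q=e^{-\varepsilon}>0$, there is a law $\pi$ with $\delta(\pi)+aD(\pi_X\|\eta)\le\varepsilon$.*

*b) For a probability vector $v$, set $v^*=(T^*v^b)^{p'}$. Then $\sum v^*\le1$, and every law $\pi$ carried by $\{k>0\}$ satisfies*

$$(1-a)D(\pi_X\|v^*)\le\delta(\pi)+bD(\pi_Y\|v).$$

*Proof.* – a) Let $v=e^{q\varepsilon}(T\eta^a)^q$. Then $\pi(x,y)=e^{\varepsilon}k(x,y)\eta(x)^av(y)^b$ is a probability. With $u=\eta$, the right side of (2.2) equals $\varepsilon$.

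b) The adjoint $T^*$ is a contraction from $\ell^{q'}$ to $\ell^{p'}$, so $\sum v^*\le1$. Take $u=\pi_X$ in (2.2), and pass to the first marginal on the right side. This gives

$$\delta(\pi)+bD(\pi_Y\|v)\ge D\big(\pi_X\,\|\,\pi_X^a(v^*)^{1-a}\big)=(1-a)D(\pi_X\|v^*).\qquad\square$$

Now let $k(x,y)=\prod k_i(x_i,y_i)$, where each $k_i$ defines a contraction $T_i$ with its own functional $\delta_i$. Let $(X,Y)$ have law $\pi$, and write $P_i=(X_{<i},Y_{<i})$ for the joint past. We use the following conditional laws:

- $W_i$ is the law of $(X_i,Y_i)$ given $P_i$, and $U_i,V_i$ are its marginals;
- $u_i$ is the law of $X_i$ given $X_{<i}$;
- $v_i$ is the law of $Y_i$ given $Y_{<i}$.

Given $(X,Y)$, let $Z_1,\dots,Z_n$ be independent with laws $U_1,\dots,U_n$. Set

$$\delta_0=\sum_iE\delta_i(W_i),\qquad \mathcal I=I(X,Y;Z).$$

**LEMMA 3.2.** – *We have $\delta_0\le\delta(\pi)$ and $\mathcal I\le K\delta(\pi)$.*

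*Proof.* – Form $v_i^*$ from $v_i$ and $T_i$ as in Lemma 3.1 b), and set

$$L_1=\sum ED(U_i\|u_i),\qquad L_2=\sum ED(V_i\|v_i),\qquad L_3=\sum ED(U_i\|v_i^*).$$

The chain rule gives

$$H(X,Y)=\sum EH(W_i),\quad H(X)=\sum EH(U_i)+L_1,\quad H(Y)=\sum EH(V_i)+L_2. \tag{3.1}$$

Hence $\delta(\pi)=\delta_0+aL_1+bL_2$, which proves the first claim. Applying Lemma 3.1 b) to each pair $W_i,v_i$, we obtain

$$(1-a)L_3\le\delta_0+bL_2=\delta(\pi)-aL_1. \tag{3.2}$$

Let $m^X$ be a nonnegative vector of mass at most 1 that depends only on $X$. By (2.1),

$$ED\Big(\bigotimes U_i\,\Big\|\,m^X\Big)=I(Y;Z|X)+ED\big(\mathrm{law}(Z|X)\,\|\,m^X\big)\ge I(Y;Z|X).$$

The choice $m^X=\bigotimes u_i$ gives $I(Y;Z|X)\le L_1$. Since $\bigotimes v_i^*$ has mass at most 1 and depends only on $Y$, the same argument gives $I(X;Z|Y)\le L_3$.

Now use (2.4), then (3.2), then $b>1-a$:

$$s\,\mathcal I\le\delta(\pi)+aL_1+\frac b{1-a}\big(\delta(\pi)-aL_1\big)\le\Big(1+\frac b{1-a}\Big)\delta(\pi).$$

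Finally $1+b/(1-a)=2+sp'=sK$. $\square$

We can now produce the product function.

**THEOREM 3.3.** – *Suppose that $\|T\eta^a\|_q=e^{-\varepsilon}>0$. There is a random product probability $w=\bigotimes w_i$ such that*

$$E\Big[-2\log\sum_x\sqrt{\eta(x)w(x)}\Big]\le3K\varepsilon,\qquad \frac2s\,E\big[-\log\|Tw^a\|_q\big]\le3K\varepsilon. \tag{3.3}$$

*Proof.* – Take $\pi$ from Lemma 3.1 a), and construct $Z$ as above. Set $w_i=E(U_i|Z_{<i})$.

The law of $Z_{\le i}$ given $(X,Y)$ is a product that depends only on $P_i$. So, given $P_i$, the vector $Z_{<i}$ is independent of $(X_i,Y_i,Z_i)$. It follows that $w_i$ is both the law of $Z_i$ given $Z_{<i}$ and the law of $X_i$ given $Z_{<i}$. Consequently

$$-E\log w(X)=\sum EH(w_i)=H(Z).$$

Also $H(Z|X,Y)=\sum EH(U_i)$, so that

$$\mathcal I=\sum\big(EH(w_i)-EH(U_i)\big)=\sum I(X_i;P_i\,|\,Z_{<i}). \tag{3.4}$$

By (3.1), this implies $H(Z)\le\mathcal I+H(X)$.

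Let $\pi_X^Z$ be the law of $X$ given $Z$. Then

$$ED(\pi_X^Z\|w)=H(Z)-H(X|Z)\le\mathcal I+I(X;Z)\le2\mathcal I,$$

$$ED(\pi_X^Z\|\eta)=I(X;Z)+D(\pi_X\|\eta)\le\mathcal I+D(\pi_X\|\eta).$$

Inequality (2.1), with $m=\sqrt{\eta w}$, gives

$$-2\log\sum\sqrt{\eta w}\le D(\pi_X^Z\|w)+D(\pi_X^Z\|\eta).$$

By Lemma 3.2, the expectation of the right side is at most $3K\delta(\pi)+D(\pi_X\|\eta)$. Since $3Ka\ge1$, this is at most $3K\varepsilon$.

For the second inequality, fix $i$ and condition on $Z_{<i}$. Apply (2.3) and (2.5) to the pair $(X_i,Y_i)$, with $P_i$ as the auxiliary variable. The first marginal is $w_i$, and the law of the pair given $P_i$ is still $W_i$. After averaging over $Z_{<i}$ we get

$$E\big[-\log\|T_iw_i^a\|_q\big]\le E\delta_i(W_i)+s\,I(X_i;P_i\,|\,Z_{<i}).$$

Sum over $i$, and use (3.4), Lemma 3.2 and $sK\ge2$:

$$E\big[-\log\|Tw^a\|_q\big]\le\delta_0+s\,\mathcal I\le(1+sK)\varepsilon\le\tfrac32sK\varepsilon.\qquad\square$$

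The last estimate concerns the setting of Proposition 2.2.

**LEMMA 3.4.** – *For $q\ge1$, we have $E_Q(\sum\xi_i)^2\le(2+q/2)\,M^2\log(M\Lambda)$.*

*Proof.* – Since $d_i^+d_i^-=0$,

$$\xi_i^2\le(d_i^+)^2+M^2(d_i^-)^2. \tag{3.5}$$

For the mixed terms, fix $y$. Let $\langle\cdot\rangle$ denote the average over $x$ under the probability $f(x)\prod k_i(x_i,y_i)\,d\mu(x)/Tf(y)$. Covariances and variances below refer to this probability. Put $\kappa_i(z)=k_i(x_i,z)/k_i(x_i,y_i)$, so that $0<\kappa_i\le B$. For $i\ne j$,

$$\frac{R(y^{i,z})}{R(y)}=\langle\kappa_i(z)\rangle^q,\qquad \frac{R\big((y^{i,z})^{j,z'}\big)}{R(y)}=\langle\kappa_i(z)\kappa_j(z')\rangle^q .$$

Let $i<j$. Neither $d_i$ nor $J_i$ depends on $y_j$. So (2.6), for the index $j$ and $\varphi=\xi_i$, gives

$$E_Q(\xi_i\xi_j)=-E_Q\iint\Big(\langle\kappa_i(z)\kappa_j(z')\rangle^q-\langle\kappa_i(z)\rangle^q\langle\kappa_j(z')\rangle^q\Big)J_i(y,dz)J_j(y,dz').$$

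The measures $J_i,J_j$ are nonnegative. We may therefore use the convexity inequality $t^q-t_0^q\ge qt_0^{q-1}(t-t_0)$ under the integral. This gives

$$E_Q(\xi_i\xi_j)\le-q\,E_Q\mathrm{Cov}(\zeta_i,\zeta_j),\qquad\text{where }\ \zeta_i=\int\langle\kappa_i(z)\rangle^{q-1}\kappa_i(z)\,J_i(y,dz).$$

We have $\mathrm{Var}(\sum\zeta_i)\ge0$ and $0\le\zeta_i\le Md_i^-(y_i)$. Hence

$$\sum_{i\ne j}E_Q(\xi_i\xi_j)\le q\sum_iE_Q\mathrm{Var}(\zeta_i)\le\frac q4M^2\sum_iE_Q(d_i^-)^2. \tag{3.6}$$

By Taylor's formula, $r\log r-r+1\ge(r-1)^2/(2\max(r,1))$. So for $0<r\le M$,

$$r\big[((r-1)^+)^2+M^2((r-1)^-)^2\big]\le2M^2(r\log r-r+1).$$

Under $Q$, the conditional density of $y_i$ is $r_i$, and $\{\tau\ge i\}$ depends only on $y_{<i}$. Thus

$$\sum_iE_Q\big[(d_i^+)^2+M^2(d_i^-)^2\big]\le2M^2E_Q\sum_{i\le\tau}\log r_i=2M^2E_Q\log R_\tau\le2M^2\log(M\Lambda).$$

Combining this with (3.5) and (3.6) proves the lemma. $\square$

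## 4. PROOFS OF THE THEOREMS

*Proof of Theorem 1.1.* – Suppose first that the spaces are finite, and discard points of mass zero. Multiplying functions by $\mu(x)^{1/p}$ and $\nu(y)^{1/q}$ brings us to counting measure. Then $f=\eta^a$, and $g=w^a$ satisfies $A(f,g)=(\sum\sqrt{\eta w})^2$. We may assume that $Tf\neq0$. The first inequality in (3.3) gives (1.3), and the sum of the two gives (1.4).

For general spaces, note that

$$|A(f,g)^{1/2}-A(\tilde f,g)^{1/2}|\le\|f^p-\tilde f^{\,p}\|_1^{1/2}.$$

So both sides of (1.3) and (1.4) are continuous in $f$. We may thus assume that $f$ is measurable with respect to a product of finite partitions of the $\Omega_i$.

Now $\|Tf\|_q$ is the supremum of $\|(\bigotimes E_iT_i)f\|_q$, where $E_i$ ranges over conditional expectations for finite partitions of $\Omega'_i$. Each $E_iT_i$ induces a positive contraction between finite spaces, and $\|E_iT_ig_i\|_q\le\|T_ig_i\|_q$. The finite case therefore applies. $\square$

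*Proof of Theorem 1.2.* – If $\lambda<B$, then $\sqrt{\log\lambda}\le B^q$, and Markov's inequality gives (1.6). Otherwise take $\Lambda=\lambda^q\ge M$. Proposition 2.2 and Lemma 3.4 give

$$\nu(R>\Lambda)\le\frac M{2\Lambda}\sqrt{\frac{4+q}{q\log\lambda}}\le\frac{2B^q}{\lambda^q\sqrt{\log\lambda}} .$$

For (1.7), apply (1.6) with $\lambda/\|Tf\|_q\ge\lambda$ in place of $\lambda$, and use (1.3). $\square$

*Proof of Corollary 1.3.* – Let $\ell=\log(e/\beta)$. We claim that for $f\ge0$ in $L^p$,

$$\int_WTf\,d\nu\le C\beta^{1/q'}\ell^{-1/(2q)}\|Tf\|_q. \tag{4.1}$$

For $\beta\ge1/2$ this follows from Hölder's inequality. Otherwise scale so that $\|Tf\|_q=1$, and set $\lambda_0=(\beta\sqrt\ell)^{-1/q}$. Then $\log\lambda_0\ge\ell/C$. By (1.6), the left side of (4.1) is at most

$$\lambda_0\beta+\int_{\lambda_0}^\infty\nu(Tf>\lambda)\,d\lambda\le\lambda_0\beta+C\lambda_0^{1-q}\ell^{-1/2}=(1+C)\lambda_0\beta .$$

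This proves (4.1). The same inequality holds for the contraction $T^*:L^{q'}\to L^{p'}$, so

$$\|T1_V\|_q=\sup_{h\ge0,\ \|h\|_{q'}=1}\int_VT^*h\,d\mu\le C\alpha^{1/p}(\log(e/\alpha))^{-1/(2p')}.$$

Insert this in (4.1) with $f=1_V$. $\square$

*Proof of Corollary 1.4.* – Let $g$ be a product function. We have

$$d(f,g)^2=2-2A(f,g)^{1/2}\le-\log A(f,g).$$

Since $1-\prod t_i\le\sum(1-t_i)$ for $t_i\in[0,1]$, we also have

$$d(g,\mathcal M)^2\le\sum d(g_i,\mathcal M_i)^2\le-\gamma^{-1}\log\|Tg\|_q .$$

The triangle and Cauchy–Schwarz inequalities now give

$$d(f,\mathcal M)^2\le\Big(1+\frac s{2\gamma}\Big)\Big(-\log A(f,g)-\frac2s\log\|Tg\|_q\Big).$$

Take the infimum over $g$ and use (1.4). $\square$

*Proof of Corollary 1.5.* – On $\{-1,1\}$ the semigroup $T_{e^{-t}}$ has Dirichlet form $\mathcal E(h,h)=\mathrm{Var}\,h$. The function $m\mapsto\Delta(\sqrt{1+mx})$ vanishes at 0 together with its derivative. Its second derivative is

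$$(1-m^2)^{-3/2}-(1-m^2)^{-1}\ge m^2/2 .$$

Hence $\Delta(\sqrt{1+mx})\ge m^4/24$.

Let $g=(1+mx)^{1/p}$ and $r(t)=1+(p-1)e^{2t}$. Let $h_t$ be $(T_{e^{-t}}g)^{r(t)/2}$, scaled to have $L^2$ norm 1. Gross's computation ([G]; see [D-S] for finite reversible chains) gives

$$\frac d{dt}\log\|T_{e^{-t}}g\|_{r(t)}\le-\frac{\dot r(t)}{r(t)^2}\,\Delta(h_t).$$

The function $g$ is proportional to $1+\beta x$ with $|\beta|\ge|m|/p$. So, as long as $e^{-t}\ge\rho$, we have $h_t^2=1+m_tx$ with $|m_t|\ge\rho|m|/p$. Integrating over this range of $t$,

$$-\log\|T_\rho g\|_q\ge s(\rho m/p)^4/24 .$$

Every product function on the cube is some $g_m$. Thus (1.4) gives the lower bound.

For the upper bound, fix $m$ with $A(f,g_m)>0$. Let $h_i$ be $\exp(m_ix_i/(\rho p'))$, scaled to have $L^{q'}$ norm 1. Put $w_i=1+m_ix_i$ and $\tilde w_i=(T_\rho h_i)^{p'}$. Since $q'-1+\rho^2=\rho^2p'$, a Taylor expansion gives

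$$\log\tilde w_i=m_ix_i-m_i^2/2+O(|m_i|^3),$$

so $\tilde w_i=w_i+O(|m_i|^3)$. The integral $\int w_i^2/\tilde w_i\,d\mu_i$ is therefore $1+O(|m_i|^3)$. It is a smooth even function of $m_i\in[-1,1]$, so it is at most $1+Cm_i^4$.

Let $w=\prod w_i$, $\tilde w=\prod\tilde w_i$ and $\eta=f^p$. We identify these densities with the corresponding measures. Let $\omega$ be the probability proportional to $\sqrt{\eta w}$. Then

$$D(\omega\|\eta)+D(\omega\|w)=-\log A(f,g_m).$$

Testing $T_\rho f$ against $\prod h_i$ gives $\|T_\rho f\|_q\ge\int\eta^a\tilde w^{1-a}d\mu$. Two applications of (2.1) yield

$$-\log\|T_\rho f\|_q\le aD(\omega\|\eta)+(1-a)D(\omega\|\tilde w),$$

$$D(\omega\|\tilde w)=2D(\omega\|w)-D(\omega\|w^2/\tilde w)\le2D(\omega\|w)+C\sum m_i^4 .$$

Hence $-\log\|T_\rho f\|_q\le-2\log A(f,g_m)+C\sum m_i^4$. $\square$

*Proof of Corollary 1.6.* – a) By density we may take $f$ bounded and continuous. On $\{-1,1\}^{dN}$, let $S_N\in\mathbb R^d$ be the vector of the $d$ block sums divided by $\sqrt N$. The central limit theorem gives $\|f(S_N)\|_p\to1$. Applied to correlated pairs and bounded continuous test functions, it also gives

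$$\liminf\|T_\rho(f(S_N))\|_q\ge\|U_\rho f\|_q .$$

Put $F=f^{p/2}$. By (1.3), it suffices to show that any sequence of product functions $g_N$ satisfies

$$\limsup\int F(S_N)\,g_N^{p/2}\,d\mu\le\sup_z\int Fe_z\,d\gamma_d. \tag{4.2}$$

Write $g_N^{p/2}=\prod(1+t_ix_i)(1+t_i^2)^{-1/2}$, where $|t_i|\le1$ depends on $N$. The integral on the left of (4.2) equals

$$\prod(1+t_i^2)^{-1/2}\,E_tF(S_N),$$

where under $E_t$ the signs are independent with means $t_i$.

Consider a subsequence along which this has a positive limit. Since $F$ is bounded, $\sum t_i^2$ stays bounded, and so does $E_tS_N$. Passing to a further subsequence, $E_tS_N\to z$. By Lindeberg's theorem, $S_N$ then converges in law to $N(z,\mathrm{Id})$.

For $\theta>0$, only boundedly many $|t_i|$ exceed $\theta$, and these contribute $o(1)$ to $E_tS_N$. By Cauchy–Schwarz in each block,

$$|z|^2\le\liminf\sum_{|t_i|\le\theta}t_i^2\le(1+\theta^2)\liminf\sum\log(1+t_i^2).$$

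Letting $\theta\to0$, we see that the limit is at most

$$e^{-|z|^2/2}\int F(x+z)\,d\gamma_d(x)=\int Fe_z\,d\gamma_d .$$

This proves (4.2).

b) Let $(\mathsf P_t)$ be the product semigroup, and take $q=1+e^{2t}$. By Gross's theorem [G], each factor of $\mathsf P_t$ is a contraction from $L^2$ to $L^q$. Here $s=\frac12\tanh t$ and $sK=2+2s$.

Set $f_t=\mathsf P_tf/\|\mathsf P_tf\|_2$. Jensen's inequality, applied to the spectral measure of $f$ and then to the probability $f_t^2\mu$, gives

$$\log\|\mathsf P_tf\|_2\ge-t\,\mathcal E(f,f),\qquad\log\|f_t\|_q\ge s\int f_t^2\log f_t^2\,d\mu .$$

So (1.3) implies

$$-\log A(f)\le3sK\Big(\frac ts\,\mathcal E(f,f)-\int f_t^2\log f_t^2\,d\mu\Big).$$

As $t\to0$ we have $sK\to2$, $t/s\to2$, and $f_t\to f$ in $L^2$. Fatou's lemma gives (1.8). For $\gamma_d$, use part a) instead of (1.3).

c) Let $\mathrm{dist}(f)=\inf_{c,z}\|f-ce_z\|_2$. For normalized $f$, part b) gives

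$$\mathrm{dist}(f)^2=1-A_G(f)\le6\Delta(f).$$

By homogeneity, $\mathrm{dist}(f)^2\le6\Delta(f)$ for every $f\ge0$.

For general $f$, we may assume that $\|f\|_2=1$ and $m=\|f^-\|_2^2\le1/2$. Then

$$\Delta(f)=\Delta(f^+)+\Delta(f^-)-m\log m-(1-m)\log(1-m)\ge\Delta(f^+)+m .$$

By the triangle and Cauchy–Schwarz inequalities,

$$\mathrm{dist}(f)\le\sqrt{6\Delta(f^+)}+\sqrt m\le\sqrt{7\Delta(f)}.\qquad\square$$
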